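# From Hotelling to Logit: Differentiation on Large Random Covers of Negatively Curved Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive logit demand from Hotelling's model without preference shocks. Consumers are uniform and mismatch costs are linear. The product space is a large random cover of a compact negatively curved manifold with convex boundary and free fundamental group, either a surface or a manifold of constant curvature. With probability tending to one, demand for any fixed number of well-separated products is close to multinomial logit, uniformly in locations and prices. The intensity of choice is the volume entropy $h$, and nearby products follow a generalized extreme value law. When $N$ firms choose locations and prices simultaneously, mixed equilibria with bounded prices exist, and in all of them the markup tends to $N/((N-1)h)$. If logit shocks of intensity $\beta$ are added, the limiting price is symmetric in $\beta$ and $h$, and three or more firms disperse at every $\beta$. Conversely, in fixed dimension $d$, Ricci curvature at least $-(d-1)\kappa^2$ rules out a logit limit at random locations with intensity above $(d-1)\kappa$.

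## 1. Introduction

Industrial organization has two main models of horizontal differentiation. In the address model of Hotelling (1929) and Salop (1979), products are points and each firm competes with its neighbors. In the logit model (McFadden, 1974), each consumer draws an independent shock for each product, and every firm competes with every other. Anderson, de Palma and Thisse (1989) showed that an address model can reproduce logit demand. In their Euclidean setting, however, $N$ products need $N-1$ dimensions, and the consumer density is fitted to the products' positions. The shocks are therefore usually taken as a separate primitive. They restore minimum differentiation (de Palma et al., 1985), and doubts about their implications have motivated models without them (Bajari and Benkard, 2003; Berry and Pakes, 2007).

Labarthe and Kerzreho (2026) place spatial competition on a Riemannian manifold and obtain local conditions for minimum differentiation. In their conclusion they assert that rational consumers on a negatively curved space cannot be told apart from noisy consumers on a flat one. Their support is a local threshold in which curvature and noise offset each other. They do not show that geometry can produce the logit demand system or its equilibrium.

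This paper proves such an equivalence for large random covers of the manifolds in Assumption 1 below, which include every compact hyperbolic surface with nonempty geodesic boundary. *On these spaces, the distances from a consumer to well-separated products are asymptotically Gumbel shocks, and their scale is set by the rate of volume growth.* Two dimensions and uniform consumers suffice for any fixed number of products.

We obtain four results, for linear mismatch costs. First, demand converges to logit for distant products, and match values have a generalized extreme value (GEV) law for nearby ones (Theorem 1). Second, we solve the simultaneous location-price game in the limit, with or without shocks. Equilibria exist, all those with bounded prices have the same limiting price, and three or more firms choose the distant positions at which the logit limit holds (Theorem 2). Third, in fixed dimension a logit limit at random locations requires negative curvature, by an inequality that is sharp for surfaces (Theorem 3). Fourth, without shocks and with at least three firms, equilibrium locations are asymptotically efficient (Corollary 2).

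The closest mathematical work concerns random graphs. Bhamidi, van der Hofstad and Hooghiemstra (2017) show that the weighted distance between two *typical* vertices is a constant, plus two vertex effects, plus a Gumbel variable. Our decomposition (2.3) has the same form. Antunović et al. (2017) compute the shares of competing growth processes with random seeds, and ask what happens when seeds are chosen strategically. Strategic choice calls for estimates that hold at *all* locations at once, including clustered and exceptional ones, and this is our main technical step. Budzinski, Curien and Petri (2021) earlier combined exploration of a random surface with orbit counting to study its diameter. Jaïbi and ten Raa (1998) derive logit from extremes of random utilities, taking the randomness as given.

## 2. Product Space and Demand

### 2.1. General setup

There are $N\ge2$ firms on a compact Riemannian $d$-manifold $\mathcal M$ with distance $d_{\mathcal M}$. Consumers are distributed according to the normalized volume $\mu$, and each buys one unit. Marginal cost is normalized to zero, so prices are markups. Consumer $x$ values firm $i$, located at $y_i$, at

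$$U_i(x)=\bar U-p_i-d_{\mathcal M}(x,y_i)+e_i/\beta .$$

The shocks $e_i$ are independent with distribution function $\Phi(s)=\exp(-e^{-s})$, and $\beta\in(0,\infty]$. This is the model of Labarthe and Kerzreho with linear costs. The case $\beta=\infty$ is Hotelling's deterministic model, with ties split equally. Firm $i$ has market share $\Lambda_i(\mathbf p,\mathbf y)$ and profit $p_i\Lambda_i$.

### 2.2. Large product spaces and their entropy

We fix the local geometry and let the market grow.

**Assumption 1.** *The base space $Q=X/\Gamma$ is compact. Here $X$ is a closed convex domain with smooth boundary in a complete simply connected manifold of dimension $d\ge2$ and pinched negative curvature. The group $\Gamma$ is a discrete group of isometries of that manifold, preserves $X$, and is free of finite rank at least two. Either $d=2$ or the curvature is constant.*

Assign an independent uniform permutation of $[n]=\{1,\dots,n\}$ to each generator of $\Gamma$. This defines a right action $v\mapsto vg$ and a product space

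$$\mathcal M_n=(X\times[n])/\!\sim,\qquad (gx,v)\sim(x,vg).$$

This is a uniformly random labelled $n$-sheeted cover of $Q$. It consists of $n$ copies of $Q$, cut open and glued together at random. Writing $[x,v]$ for its points,

$$d_{\mathcal M_n}([y,v],[z,w])=\min\{d_X(y,gz):vg=w\}.\tag{2.1}$$

The $n$ points above a point of $Q$ form a *fiber*, and $\mu$ is an average of the uniform distributions on fibers. A property holds *with high probability* (w.h.p.) if the fraction of covers that have it tends to one as $n\to\infty$. Firms know the cover.

Fix $o\in X$. The *volume entropy* is

$$h=\lim_{t\to\infty}t^{-1}\log\operatorname{vol}B_X(o,t)\in(0,\infty).$$

The function $\mathfrak b_x(y)=d_X(x,y)-d_X(x,o)$ extends continuously in $x$ to the compactification $\bar X=X\cup\partial_\infty X$.

We use the following form of Roblin (2003, Théorème 4.1.1). There is a nonzero finite measure $\nu$ on $\partial_\infty X$, a multiple of the Patterson–Sullivan measure, such that $\phi(y)=\int e^{-h\mathfrak b_\zeta(y)}d\nu(\zeta)$ is $\Gamma$-invariant and, for each $z\in X$,

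$$e^{-ht}\sum_{g:\,d_X(o,gz)\le t}\delta_{gz}\ \longrightarrow\ \phi(z)\,\nu\quad\text{weakly on }\bar X\text{ as }t\to\infty.\tag{2.2}$$

That theorem needs a finite Bowen–Margulis measure, which follows from compactness of $Q$. It also needs a non-arithmetic length spectrum, which holds for surfaces (Dal'Bo, 1999) and in constant curvature (Kim, 2006).

Put $q=h^{-1}\log\phi$. This is a 1-Lipschitz function on $Q$, which we also view as a function on $\mathcal M_n$. It is large at points from which many geodesics of a given length reach a given target, so it measures centrality.

**Example 1.** Let $Q$ be a sphere with three holes, with curvature $-\kappa^2$ and geodesic boundary. Then $\mathcal M_n$ is a surface of area $2\pi n/\kappa^2$. As the boundary lengths vary, $h$ takes every value in $(0,\kappa)$ (McMullen, 1998).

### 2.3. Negative curvature generates logit demand

Define the *match value* $\varepsilon(x,y)=\varepsilon(y,x)$ by

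$$d_{\mathcal M_n}(x,y)=\frac{\log n}{h}-q(x)-q(y)-\frac{\varepsilon(x,y)}{h}.\tag{2.3}$$

Consumer $x$ then chooses the firm that maximizes $q(y_i)-p_i+\varepsilon(x,y_i)/h+e_i/\beta$. For $z\in Q$, let $\mathcal D_z(\mathbf s\mid\mathbf y)$ be the fraction of points $x$ above $z$ such that $\varepsilon(x,y_i)<s_i$ for all $i$.

**Definition 1.** A tuple $\mathbf y$ is *$\rho$-separated* if its points are more than $\rho$ apart and no noncontractible loop of length at most $\rho$ passes through any of them. For a single point, only the second condition applies.

**Theorem 1 (Match values).** *Under Assumption 1, fix $k\ge1$ and $\rho_0>0$. There is $\theta\in(0,1)$ such that, for every $\eta>0$ and some $\rho$, the following hold w.h.p., simultaneously for all $z\in Q$, $\mathbf s\in\mathbb R^k$ and $\mathbf y\in\mathcal M_n^k$.*

1. ***Distant products.*** *If $\mathbf y$ is $\rho$-separated, then*
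$$\Big|\mathcal D_z(\mathbf s\mid\mathbf y)-\exp\Big(-\sum_ie^{-s_i}\Big)\Big|\le\eta .$$

2. ***Groups of products.*** *Let $I_1,\dots,I_m$ partition $[k]$. Suppose that $y_i=[\tilde y_i,v_l]$ with $d_X(o,\tilde y_i)\le\rho_0$ for $i\in I_l$, and that $([o,v_l])_{l\le m}$ is $\rho$-separated. Then $\mathcal D_z(\mathbf s\mid\mathbf y)$ is within $\eta$ of $\exp(-G(e^{-s_1},\dots,e^{-s_k}))$, where*
$$G(\mathbf a)=\sum_{l=1}^m\int\max_{i\in I_l}\frac{a_i\,e^{-h\mathfrak b_\zeta(\tilde y_i)}}{\phi(\tilde y_i)}\,d\nu(\zeta).$$

3. ***Arbitrary products.*** *In all cases $\mathcal D_z(\mathbf s\mid\mathbf y)\ge\exp(-\sum_ie^{-s_i})-\eta$. If $\mathbf y$ is not $\rho_0$-separated, then*
$$\mathcal D_z(\mathbf s\mid\mathbf y)\ge\exp\Big(-\sum_ie^{-s_i}+\theta\min_ie^{-s_i}\Big)-\eta .$$

The proof is in Appendices A.1 and A.2. The mechanism is that a consumer is joined to a product by many geodesics and uses the shortest. The number of routes of length at most $t$ is approximately Poisson with mean proportional to $e^{ht}$. The probability that there is none is then a double exponential, which is the Gumbel law.

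Part 2 is the GEV law of McFadden (1978) in the spectral form of de Haan (1984), with nests and correlations determined by positions. Part 3 says that no placement gives better match values than independent draws, and that proximity gives strictly worse ones.

**Corollary 1 (Logit without shocks).** *Under Assumption 1, let $\beta=\infty$. For every $N$ and $\eta>0$ there is $\rho$ such that w.h.p., for all $\rho$-separated $\mathbf y$ and all $\mathbf p$,*

$$\left|\Lambda_i(\mathbf p,\mathbf y)-\frac{e^{h(q(y_i)-p_i)}}{\sum_je^{h(q(y_j)-p_j)}}\right|\le\eta .$$

*Proof.* As the error in Theorem 1(1) tends to zero, the law of $(\varepsilon(x,y_i))_i$ under $\mu$ converges weakly to that of independent Gumbel variables. The limit has a density, so convergence is uniform over convex sets (Ranga Rao, 1962). The share $\Lambda_i$ lies between the masses of an open convex polyhedron and of its closure. Under the limit law, both masses equal the logit expression. ∎

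**Remark 1 (Convex costs).** Put $T_n=h^{-1}\log n$. For separated locations $d_{\mathcal M_n}-T_n$ is tight, and $d_{\mathcal M_n}^\alpha=T_n^\alpha+\alpha T_n^{\alpha-1}(d_{\mathcal M_n}-T_n+o(1))$. Corollary 1 therefore also holds for costs $d_{\mathcal M_n}^\alpha$ with $\alpha>1$, if prices are measured in units of $\alpha T_n^{\alpha-1}$.

We also need the following facts, proved in Appendix A.3.

**Lemma 1 (Regularity).** *For each $\rho$, w.h.p. $\mathcal M_n$ is connected and the points that are not $\rho$-separated have mass at most $n^{-1/2}$. For each $\eta>0$ there is $K$ such that, with probability at least $1-\eta$ for large $n$,*

$$\mu\{x:|d_{\mathcal M_n}(x,y)-h^{-1}\log n|\ge s\}\le Ke^{-s/K}\quad\text{for all }y\text{ and all }s\ge0.\tag{2.4}$$

## 3. Game Analysis and Equilibrium

### 3.1. Entropy determines the equilibrium price

Firms simultaneously choose actions $(y_i,p_i)\in\mathcal M_n\times[0,\infty)$. An *equilibrium* is a Nash equilibrium in mixed strategies whose prices have bounded support. Pure equilibria are included, no common bound is assumed, and deviations are unrestricted. Bounded support excludes heavy-tailed constructions of the kind found by Baye and Morgan (1999).

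Let $f$ and $F$ be the density and distribution function of $e'/h+e/\beta$, where $e$ and $e'$ are independent standard Gumbel variables. Define

$$p^*(\beta,h)=\Big(N(N-1)\int f^2F^{N-2}\Big)^{-1}.$$

This is the price of Perloff and Salop (1985) for that distribution. In particular,

$$p^*(\infty,h)=\frac{N}{(N-1)h},\qquad p^*(\beta,h)=p^*(h,\beta)\ \text{ for finite }\beta.$$

**Theorem 2 (Equilibrium).** *Under Assumption 1, fix $N\ge2$, $\beta\in(0,\infty]$ and $\eta,\rho_0>0$. W.h.p. the game on $\mathcal M_n$ has an equilibrium, and in every equilibrium each expected profit is within $\eta$ of $p^*/N$. Moreover, in every equilibrium, with probability at least $1-\eta$ under the firms' strategies:*

1. *every price is within $\eta$ of $p^*(\beta,h)$;*
2. *every location satisfies $q(y_i)\ge\max_Qq-\eta$;*
3. *if $N\ge3$, the locations are $\rho_0$-separated.*

Take $\beta=\infty$ and $N\ge3$. By Theorem 2 and Corollary 1, prices, shares and the whole demand system at the equilibrium locations converge to those of a symmetric logit market with intensity $h$. The same observations arise when consumers with $\beta=h$ face firms concentrated at the center of a short segment (de Palma et al., 1985). Prices and quantities thus cannot distinguish identical products sold to noisy consumers from very distant products sold to consumers who make no errors.

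**Remark 2 (Curvature does not force clustering).** For curvature at most $-\kappa^2$, Labarthe and Kerzreho (2026, Proposition 4) propose $\kappa>\beta(N-2)/N$ as a local criterion for concentration, whatever the size of the market. This inequality is unchanged when distances and utilities are rescaled together. Part 3 shows that it does not guarantee a concentrated equilibrium: for $N\ge3$ and any fixed $\beta$, most large covers have none.

### 3.2. Random relocation secures the independent-shock share

Let $\Lambda_i^\infty(\mathbf p,\mathbf y)$ be the probability that $j=i$ maximizes $q(y_j)-p_j+e_j'/h+e_j/\beta$, with all shocks independent. It depends on locations only through their images in $Q$. Let $\bar\Lambda_i(\mathbf p,\mathbf y)$ be firm $i$'s expected share when it keeps its price and moves to a uniformly random point of its own fiber.

**Lemma 2 (Relocation).** *For all $\rho_0,P>0$ there is $\delta>0$ such that, for every $\eta>0$, w.h.p. the following holds at all profiles. We have $\bar\Lambda_i\ge\Lambda_i^\infty-\eta$. If prices are at most $P$ and the rivals of $i$ are not $\rho_0$-separated, then $\bar\Lambda_i\ge\Lambda_i^\infty+\delta-\eta$.*

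*Proof.* Condition on the shocks $e_j$ and put $a_j=\exp(h(q(y_j)-p_j+e_j/\beta))$. After a move to $y'$ in the same fiber, firm $i$ wins consumer $x$ if

$$\varepsilon(x,y')>m(x):=\max_{j\ne i}\{\varepsilon(x,y_j)+\log(a_j/a_i)\}.$$

Since $\varepsilon$ is symmetric, we may apply Theorem 1(1) with $x$ as the single location and $y'$ ranging over the fiber. If $x$ is $\rho$-separated, the fraction of winning $y'$ is at least $1-\Phi(m(x))-\eta/3$. By Lemma 1, the other consumers have mass at most $\eta/3$. The conditional share is therefore at least

$$\int\mu\{m<s\}\,d\Phi(s)-\frac{2\eta}3\ \ge\ \int\exp\Big(-e^{-s}\sum_{j\ne i}\frac{a_j}{a_i}\Big)d\Phi(s)-\eta=\frac{a_i}{\sum_ja_j}-\eta ,$$

where the inequality is Theorem 1(3) for the rivals. The expectation of $a_i/\sum_ja_j$ is $\Lambda_i^\infty$.

If the rivals are not $\rho_0$-separated, the denominator improves to $\sum_ja_j-\theta\min_{j\ne i}a_j$. The expected gain is positive and continuous on the compact set $Q^N\times[0,P]^N$. Let $\delta$ be its minimum. ∎

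### 3.3. Prices are uniformly bounded and equilibria exist

Consider a cover that satisfies (2.4) and the first inequality of Lemma 2 with a small error. It has two properties, with constants $K'$ and $\pi_0$ independent of $n$.

- **(a)** A firm whose price exceeds some rival's by at least $s$ has share at most $\omega(s)=K'e^{-s/K'}$. This follows from (2.4) and the exponential tails of the shocks.
- **(b)** Each firm can secure a profit $\pi_0>0$ by charging 1 at a random point of a fiber. Indeed $q$ is bounded and rivals' prices are nonnegative, so $\Lambda_i^\infty$ is bounded below.

**Lemma 3 (Price bound and existence).** *Under (a) and (b), an equilibrium exists, and all equilibrium prices are at most a constant $P^*(K',\pi_0,N)$.*

*Proof.* *The bound.* Consider an equilibrium, either of the game itself or of the game with prices capped at some $P\ge1$. Let $\Pi_i\ge\pi_0$ be the expected profits. Let $\bar p$ be the highest price in any support, say that of firm 1, and put $\ell=\sqrt{\bar p}$. Here $o(1)$ refers to $\bar p\to\infty$ and depends only on $K'$, $\pi_0$ and $N$. Write

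$$E_j^k=\{p_j\ge\bar p-k\ell\},\qquad E_{-i}^k=\bigcap_{j\ne i}E_j^k .$$

Firm $i$ could charge $\bar p-5\ell$, so (a) gives $\Pi_i\ge(1-o(1))\,\bar p\,\Pr(E_{-i}^4)$. Almost every action of firm $i$ in $E_i^k$ earns $\Pi_i$. By (a), at most $\bar p\,\omega(\ell)=o(1)\Pi_i$ of this is earned outside $E_{-i}^{k+1}$. For almost every such action, therefore,

$$\mathbb E\big[\Lambda_i\mathbf 1_{E_{-i}^{k+1}}\mid y_i,p_i\big]\ge(1-o(1))\,\Pi_i/\bar p\ge(1-o(1))\Pr(E_{-i}^4),\tag{3.1}$$

and the middle term is positive.

We apply (3.1) three times, using the independence of the strategies.

- With $i=1$ and $k=1$, it gives $\Pr(E_j^2)>0$ and $\Pr(E_j^2\mid E_j^4)=1-o(1)$ for $j\ne1$.
- With $i=2$ and $k=2$, it gives $\Pr(E_1^3\mid E_1^4)=1-o(1)$.
- With $k=3$, it then gives $\mathbb E[\Lambda_i\mid\bigcap_jE_j^4]\ge1-o(1)$ for every $i$.

Shares sum to one and $N\ge2$, so $\bar p$ is bounded.

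*Existence.* Choose a cap $P\ge\max(1,P^*)$ such that $p\,\omega(p-P^*)<\pi_0$ for $p>P$. An equilibrium of the capped game is then an equilibrium of the original game. For finite $\beta$, payoffs are continuous and the capped game has an equilibrium (Glicksberg, 1952).

For $\beta=\infty$, we use the fact that a compact game has a mixed equilibrium if it is uniformly payoff secure and total payoff is upper semicontinuous (Reny, 1999; Monteiro and Page, 2007). A firm that cuts its price by $\epsilon$ keeps all its customers when rivals' prices and locations move by less than $\epsilon/2$, and so loses at most $\epsilon$. If its price is below $\epsilon$, it has at most $\epsilon$ to lose. This is uniform payoff security.

Total profit is continuous provided that consumers indifferent between two firms with different prices form a null set. There are none if $y_i=y_j$. If $y_i\ne y_j$, they form a level set of the Lipschitz function $d_{\mathcal M_n}(\cdot,y_i)-d_{\mathcal M_n}(\cdot,y_j)$. At almost every point of this set, the two distances have equal gradients. Such a point lies on the extension of a geodesic joining $y_i$ and $y_j$. There are countably many of these geodesics, and $d\ge2$, so the set is null. ∎

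### 3.4. All equilibria have the same limit

The next lemma is a standard log-supermodularity argument (Milgrom and Roberts, 1990; Quint, 2014).

**Lemma 4 (The limit game).** *Let $P>p^*$. In every mixed equilibrium of the game with actions $Q\times[0,P]$ and payoffs $p_i\Lambda_i^\infty$, all firms locate at maximizers of $q$ and charge $p^*$.*

*Proof.* Profits are positive and $\Lambda_i^\infty$ is strictly increasing in $q(y_i)$, so every firm maximizes $q$. Then

$$\Lambda_i^\infty=\int f(p_i-u)\prod_{j\ne i}F(p_j-u)\,du .$$

The Gumbel density is log-concave, and hence so are $f$ and $F$. The integrand is therefore log-supermodular in $(\mathbf p,u)$, and integration preserves this property (Karlin and Rinott, 1980). Thus $\chi_i=-\partial_{p_i}\log\Lambda_i^\infty$ is nonincreasing in each rival's price. It equals $1/p^*$ at equal prices.

Marginal profit is $\mathbb E[\Lambda_i^\infty(1-p_i\chi_i)]$, and by continuity every price in a support is a best response. At the highest such price $\chi_i\ge1/p^*$, so that price cannot exceed $p^*$. At the lowest $\chi_i\le1/p^*$, so that price cannot be below $p^*$. ∎

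*Proof of Theorem 2.* Existence follows from Lemmas 1–3, because the probability that (2.4) fails can be made arbitrarily small.

Suppose that the other conclusions fail with probability bounded away from zero along a subsequence. Taking $K$ large, we can select covers that satisfy (2.4), satisfy Lemma 2 with errors $\eta_n\to0$, and carry equilibria that violate the conclusions. Here Lemma 2 is used with a fixed $P>\max(P^*,p^*)$, which bounds all equilibrium prices.

Put $\Delta_i=\mathbb E[\Lambda_i-\Lambda_i^\infty\mid y_i,p_i]$. Prices are almost surely positive by (b), and relocation at the same price is not profitable. Hence, almost surely,

$$\Delta_i\ge\mathbb E[\bar\Lambda_i-\Lambda_i^\infty\mid y_i,p_i]\ge-\eta_n .$$

Both systems of shares sum to one, so $\sum_i\mathbb E\Delta_i=0$. It follows that

$$\mathbb E[\bar\Lambda_i-\Lambda_i^\infty]\le(N-1)\eta_n,\qquad \mathbb E|\Delta_i|\le(N+1)\eta_n.\tag{3.2}$$

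By the first bound and Lemma 2, the rivals of $i$ fail to be $\rho_0$-separated with probability at most $N\eta_n/\delta$. When $N\ge3$, any two firms are rivals of a third. Thus part 3 holds with probability tending to one.

By the second bound, $\Pi_i=\mathbb E[p_i\Lambda_i^\infty]+o(1)$. Firm $i$ can also charge any $p\le P$ at a random point above any $z\in Q$. By Lemma 2, this earns at least the payoff of $(z,p)$ in the limit game, minus $P\eta_n$. The strategies, projected to $Q\times[0,P]$, therefore form an $o(1)$-equilibrium of the limit game.

That game is compact and continuous, so every weak limit of these strategies is an equilibrium of it. By Lemma 4, parts 1 and 2 hold with probability tending to one, and $\Pi_i\to p^*/N$. This contradicts the choice of the equilibria. ∎

## 4. Negative curvature is necessary

We now leave random covers and consider arbitrary spaces of fixed dimension.

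**Theorem 3 (Curvature bounds the intensity of choice).** *Let $\mathcal M_n$ be any compact connected $d$-manifolds with empty or convex boundary and Ricci curvature at least $-(d-1)\kappa^2$, where $\kappa\ge0$. Let $\beta=\infty$, and place two firms independently according to $\mu$. Suppose there are $\hat\beta\in(0,\infty)$ and uniformly bounded functions $q_n$ such that, at every pair of prices,*

$$\Lambda_1-\frac{e^{\hat\beta(q_n(y_1)-p_1)}}{e^{\hat\beta(q_n(y_1)-p_1)}+e^{\hat\beta(q_n(y_2)-p_2)}}\longrightarrow0\quad\text{in probability.}$$

*Then $\hat\beta\le(d-1)\kappa$. In particular, no such sequence has nonnegative Ricci curvature. For $d=2$, every $\hat\beta\in(0,\kappa)$ is attained.*

*Proof.* Let $p_1-p_2=s>0$. The hypothesis gives $\limsup_n\mathbb E\Lambda_1\le Ce^{-\hat\beta s}$, with $C$ independent of $s$.

If $d_{\mathcal M_n}(y_1,y_2)<s$, then $\Lambda_1=0$, whereas the logit share is bounded below. Hence $d_{\mathcal M_n}(y_1,y_2)\to\infty$ in probability. Let $m_n(x)$ be the radius of the ball around $x$ that has mass $1/2$. Both firms lie in this ball with probability $1/4$, so $\inf_xm_n(x)\to\infty$.

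The Bishop–Gromov inequality, which remains valid with convex boundary, now gives

$$\mu\big(B(x,m_n(x)-s-1)\big)\ge\tfrac12e^{-(d-1)\kappa(s+1)}-o(1),$$

uniformly in $x$. Consumer $x$ buys from firm 1 when $y_1$ lies in this smaller ball and $y_2$ lies outside $B(x,m_n(x))$. Thus $\liminf_n\mathbb E\Lambda_1\ge\frac14e^{-(d-1)\kappa(s+1)}$. Letting $s\to\infty$ proves the bound.

For the last claim, take Example 1 with $h=\hat\beta$. Balls of fixed radius have mass $O(1/n)$. By Lemma 1, two random locations are therefore $\rho$-separated with probability tending to one. Corollary 1 applies along a suitable sequence of covers. ∎

## 5. Welfare and Market Efficiency

Prices are transfers, so without shocks welfare depends only on the distribution of mismatch. In the limit, a planner cannot improve that distribution.

**Corollary 2.** *Under Assumption 1, let $\beta=\infty$, $N\ge3$ and $\eta>0$. W.h.p., every equilibrium has the following property with probability at least $1-\eta$. For every $t$ and every alternative placement $\mathbf y'$ of $N$ products,*

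$$\mu\{x\text{ buys a product within distance }t\}\ge\mu\{x:\min_id_{\mathcal M_n}(x,y_i')\le t\}-\eta .$$

*Proof.* By Theorem 1(3), the fraction of consumers above $z$ who are within $t$ of $\mathbf y'$ is at most

$$1-\exp\big(-N(\max\phi)\,\phi(z)\,e^{ht}/n\big),$$

up to an arbitrarily small error. By Theorems 1(1) and 2, the equilibrium locations attain this expression up to an arbitrarily small error, uniformly in $t$ and $z$. The distance to the chosen product exceeds the distance to the nearest one by at most the largest price difference, which tends to zero in probability. The expression is $h$-Lipschitz in $t$, so the claim follows. ∎

## 6. Concluding Remarks

**From geometry to demand.** On the spaces studied here, each ingredient of the logit model has a geometric source. The shocks are distances, the intensity of choice is the volume entropy, the product intercepts are the centralities $q$, and the nests are groups of nearby products. A good logit fit therefore need not indicate errors in choice or a separate dimension for each product.

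**Market power.** The limiting markup $N/((N-1)h)$ exceeds $1/h$ for every $N$. Persistent markups are often attributed to the logit error. Here they arise in a pure address model, when the space is large relative to the number of firms.

**Limitations and future directions.** The results are limits with $N$ fixed, and we give no rate of convergence. The proof uses freeness of the fundamental group, so it does not cover random covers of closed negatively curved manifolds. We have not solved the game in which locations are chosen before prices.

## Appendix A. Formal Proofs

### A.1. A covering lemma

Write $|g|=d_X(o,go)$ and $B_t=\{g\in\Gamma:|g|\le t\}$. Elements of $\Gamma$ are reduced words in the *letters*, meaning the generators and their inverses. There is a constant $C$ such that:

- **(G1)** $\#B_t\le Ce^{ht}$ for $t\ge0$;
- **(G2)** letters have $|\sigma|\le C$, and $g$ has at most $C(|g|+1)$ letters;
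- **(G3)** $|a|+|b|\le|ab|+C$ whenever $ab$ is reduced.

The first follows from (2.2). The second is the Švarc–Milnor lemma. The third follows from the stability of quasi-geodesics, which keeps $ao$ within bounded distance of the segment from $o$ to $abo$ (Bridson and Haefliger, 1999, I.8.19 and III.H.1.7).

View $[n]$ as a graph in which the $\sigma$-edge at $u$ leads to $u\sigma$. This is also the $\sigma^{-1}$-edge at $u\sigma$. Call $\mathbf v\in[n]^k$ *$\rho$-free* if $(i,g)\mapsto v_ig$ is injective on $[k]\times B_\rho$.

**Lemma 5 (Covering).** *Fix $k$, $\tau$ and $\eta>0$, and put $T=h^{-1}\log n+\tau$. There is $\rho$ with the following property. Let $A_1,\dots,A_k\subset B_T$ be nonrandom sets depending on $n$, and put*

$$\lambda=\frac1n\sum_i\#A_i,\qquad U(\mathbf v)=1-\frac1n\#\bigcup_iv_iA_i .$$

*Then w.h.p. $U(\mathbf v)\ge e^{-\lambda}-\eta$ for every $\mathbf v$, and $U(\mathbf v)\le e^{-\lambda}+\eta$ for every $\rho$-free $\mathbf v$.*

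*Proof.* Fix $\mathbf v$. By a union bound, it suffices to show that the claim fails for $\mathbf v$ with probability $o(n^{-k})$. Constants $C$ depend only on the base space, $k$ and $\tau$. Note that $\lambda\le C$.

*Step 0: revealing a small part of the graph.* Let $L$ be a large constant. The *height* $H(a)$ is the largest value of $|a'|$ over prefixes $a'$ of $a$. By (G3), $|a|\le H(a)\le|a|+C$. Define a tree, a forest and its image by

$$\mathcal T=\{a:H(a)\le T-L\},\qquad\mathcal F=[k]\times\mathcal T,\qquad W=\{v_ia:(i,a)\in\mathcal F\}.$$

Then $\#W\le\#\mathcal F\le\delta n$, where $\delta=Ce^{-hL}\le1/4$. Reveal the images of the edges of $\mathcal F$. All their endpoints lie in $W$. Given these edges, the permutations are independent uniform extensions of what has been revealed.

Write each $g\in A_i\setminus\mathcal T$ as $ab$, where $a$ is its longest prefix in $\mathcal T$, and call $(i,a)$ its *exit node*. By (G2), $|a|\ge T-L-C$, and so $|b|\le L+C$ by (G3). There are thus at most $Ce^{hL}$ possible words $b$, each with at most $J=CL$ letters.

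Starting from $v_ia$, follow $b$ along revealed edges as far as possible. If the path stops at $u$ with a nonempty word $b'$ remaining, record the pair $(u,b')$. Let $\mathcal P$ be the set of recorded pairs, and put

$$\lambda'=\#\mathcal P/n\le\lambda,\qquad Z=\{ub:(u,b)\in\mathcal P\}.$$

Then $Z\subset\bigcup_iv_iA_i\subset Z\cup W$.

*Step 1: the remaining edges give a Poisson law.* Condition on the revealed edges. We show that, except with exponentially small probability,

$$|U(\mathbf v)-e^{-\lambda'}|\le CJ\delta.\tag{A.1}$$

Call $(u,b)\in\mathcal P$ *clean* if its path never returns to $W$. Expose this path one edge at a time. The first edge is unrevealed. So is each later one, as long as the path has reached only new vertices outside $W$. Each such step lands in $W$ or on the earlier path with probability at most $3\delta$. The expected number of unclean pairs is therefore at most $CJ\delta n$.

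Now fix $w\notin W$. Expose the vertices $wc$ for reduced words $c$ with at most $J$ letters, stopping each branch when it enters $W$. Then $w$ is the endpoint of a clean pair exactly when some explored $c$ has $(wc,c^{-1})\in\mathcal P$.

Let $V_\sigma\supset[n]\setminus W$ be the set of vertices whose $\sigma^{-1}$-edge is unrevealed. The exploration has a bounded number of steps. Until a vertex repeats, a step with letter $\sigma$ lands uniformly on $V_\sigma$ minus a bounded set. Up to an error $o(1)$ in total variation, we may therefore give each nonempty word $c$ an independent label, uniform on $V_\sigma$ for its last letter $\sigma$.

Call $c$ a *hit* if $(\text{label}(c),c^{-1})\in\mathcal P$. Hits are independent, with probabilities

$$r_c=\frac{\#\{u:(u,c^{-1})\in\mathcal P\}}{\#V_\sigma}\le2\delta,\qquad\lambda'\le\sum_cr_c\le\frac{\lambda'}{1-\delta}.$$

Here we used that $(u,c^{-1})\in\mathcal P$ implies $u\in W\cap V_\sigma$. The probability of no hit is thus $e^{-\lambda'}+O(\delta)$. The probability that some hit has a proper prefix labelled in $W$ is at most $2J\delta\sum_cr_c$. Summing over $w$, and allowing for $W$ and the unclean pairs, we obtain for large $n$

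$$\big|\mathbb E\#Z/n-(1-e^{-\lambda'})\big|\le CJ\delta .$$

Exchanging two unrevealed values of one permutation affects only the paths with at most $J$ letters that use one of two edges. It therefore changes $\#Z$ by at most a constant depending on $J$. When the unrevealed values are exposed one at a time, the Doob martingale of $\#Z$ has $O(n)$ increments bounded by this constant. Azuma's inequality gives $\Pr(|\#Z-\mathbb E\#Z|>\delta n)\le2e^{-c_Ln}$ for some $c_L>0$. This proves (A.1).

Since $\lambda'\le\lambda$, and $J\delta\to0$ as $L\to\infty$, the lower bound of the lemma follows.

*Step 2: free tuples lose few paths.* Suppose that the $v_i$ are distinct. We analyze the edges of Step 0 by processing $\mathcal F$ in order of nondecreasing height, with parents before children. The roots are *live*. A node with a live parent becomes live if its image is not yet occupied by a live node. Otherwise it is a *collision*, and it is discarded with all its descendants.

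A collision is *fresh* if its edge is exposed at that step. The edge of any other collision was exposed from its opposite end, by an earlier fresh collision. Each fresh collision accounts in this way for at most one other, whose height is at least as large.

By (G1) and (G3), a node of height $H$ has at most $Ce^{h(T-L-H)}$ descendants in $\mathcal F$, counting itself. Hence

$$\#\mathcal F-\#W\le Cne^{-hL}Y,\qquad Y=\sum_{\text{fresh collisions}}e^{-hH}.$$

At most $2(\#\mathcal F-\#W)$ nodes share their image with another node. They are the exit nodes of at most $CnY$ pairs $(i,g)$.

Consider any other $(i,g)$ with $g=ab\in A_i\setminus\mathcal T$. The only revealed edges at $v_ia$ are the images of the forest edges at $(i,a)$, and the first letter of $b$ is not among them. The recorded pair is therefore $(v_ia,b)$, and it determines $(i,g)$. Consequently

$$\lambda'\ge\lambda-\delta-CY.\tag{A.2}$$

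It remains to bound $Y$. When a node of height $H$ is processed, at most $Ce^{hH}$ vertices are occupied. Given the past, it is a fresh collision with probability at most $Ce^{hH}/n$.

Call a node *early* if $e^{hH}\le n^{1/4}$. There are at most $Cn^{1/4}$ early nodes. More than $2k$ of them are fresh collisions with probability at most $(Cn^{-1/2})^{2k+1}=o(n^{-k})$. If $\mathbf v$ is $\rho$-free, every collision has height above $\rho$. Outside the exceptional event, early nodes then contribute at most $2ke^{-h\rho}$ to $Y$.

Let $Y'$ be the contribution of the other nodes, for which $n^{1/4}e^{-hH}\le1$. Using $e^x\le1+2x$ on $[0,1]$ and conditioning successively,

$$\mathbb E\exp(n^{1/4}Y')\le(1+Cn^{-3/4})^{\delta n}\le\exp(C\delta n^{1/4}).$$

Thus $Y'\le(C+1)\delta$ except with probability at most $\exp(-\delta n^{1/4})$.

By (A.2), outside an event of probability $o(n^{-k})$, $\rho$-freeness implies $\lambda'\ge\lambda-C(\delta+e^{-h\rho})$. Together with (A.1), this gives the upper bound once $L$ and $\rho$ are large. ∎

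### A.2. Proof of Theorem 1

Let $D\subset X$ be a closed ball around $o$, of radius at least $\rho_0$, with $\Gamma D=X$. Write $y_i=[\tilde y_i,v_i]$ with $\tilde y_i\in D$, and lift $z$ to $D$. Define

$$A(y,z,s)=\{g\in\Gamma:\phi(y)\phi(z)e^{h\,d_X(y,gz)}\le ne^{-s}\}.$$

By (2.1) and (2.3), $\varepsilon([z,w],[y,v])\ge s$ exactly when $w\in vA(y,z,s)$. Hence $\mathcal D_z(\mathbf s\mid\mathbf y)=U(\mathbf v)$ for the sets $A_i=A(\tilde y_i,z,s_i)$. Since $\log\phi$ is $\Gamma$-invariant and $h$-Lipschitz, we have $\gamma A(y,z,s)=A(\gamma y,z,s)$ and

$$A(y,z,s)\subset A\big(y',z',\,s-2h\,d_X(y,y')-2h\,d_X(z,z')\big).\tag{A.3}$$

*Counting.* For every positive continuous function $\psi$ on $\bar X$,

$$\frac1n\#\{g:\phi(z)e^{h\,d_X(o,gz)}\le n\psi(gz)\}\longrightarrow\int\psi\,d\nu.\tag{A.4}$$

To see this, partition $\bar X$ into finitely many sets with $\nu$-null boundaries on which $\psi$ is nearly constant, and apply (2.2) to each. The set $A_i$ corresponds to $\psi_i(x)=e^{-s_i}e^{-h\mathfrak b_x(\tilde y_i)}/\phi(\tilde y_i)$. In particular, $\#A_i/n\to e^{-s_i}$.

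*Reduction to finitely many cases.* The function $\mathcal D_z$ is monotone in $\mathbf s$. The comparison functions in the theorem are continuous in $\tilde{\mathbf y}$ and extend continuously to $\mathbf s\in[-\infty,\infty]^k$, vanishing when some $s_i=-\infty$. By (A.3), it therefore suffices to prove the bounds, with a smaller $\eta$, for $\tilde y_i$ and $z$ in a fine finite net of $D$ and for $s_i$ in a finite grid. The grid includes $+\infty$, for which $A_i=\varnothing$.

Passing to the net changes separation constants by at most 2, which we absorb into $\rho$ and $\rho_0$. All the sets that occur lie in $B_T$ for one value of $\tau$. So Lemma 5 applies to these finitely many cases together, for all $\mathbf v$.

*Part 1.* The tuple $\mathbf y$ fails to be $\rho$-separated exactly when, for some $i,j,\gamma$ with $i\ne j$ or $\gamma\ne1$,

$$v_i\gamma=v_j\quad\text{and}\quad d_X(\tilde y_i,\gamma\tilde y_j)\le\rho.\tag{A.5}$$

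A coincidence $v_ig=v_jg'$ yields $\gamma=gg'^{-1}$. So $\mathbf v$ is $\rho'$-free whenever $\mathbf y$ is $(2\rho'+2\operatorname{diam}D)$-separated. Lemma 5 gives the claim.

*Part 2.* Apply Lemma 5 to the $m$ base vertices and the sets $\bigcup_{i\in I_l}A_i$. By (A.4) with $\psi=\max_{i\in I_l}\psi_i$, their total size divided by $n$ tends to $G(e^{-s_1},\dots,e^{-s_k})$.

*Part 3.* The first inequality is the lower bound of Lemma 5. For the second, suppose that (A.5) holds with $\rho_0$ in place of $\rho$. Only finitely many triples $(i,j,\gamma)$ can occur, so we may fix one.

Replacing $A_i$ by the nonrandom set $A_i\setminus\gamma A_j$ does not change $U(\mathbf v)$. If $i\ne j$, this is because $v_i\gamma A_j=v_jA_j$. If $i=j$, take $g\in A_i$ and the largest $l\ge0$ with $\gamma^{-l}g\in A_i$. It exists because $A_i$ is finite and $\gamma$ has infinite order. Then $\gamma^{-l}g\in A_i\setminus\gamma A_i$ and $v_i\gamma^{-l}g=v_ig$.

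By (A.3), the removed set contains $A(\tilde y_i,z,\max(s_i,s_j)+2h\rho_0)$. The replacement therefore lowers $\lambda$ by at least $e^{-2h\rho_0}\min_le^{-s_l}-o(1)$. Lemma 5 gives the claim. Allowing for the net, we may take $\theta=e^{-2h(\rho_0+2)}$. ∎

### A.3. Proof of Lemma 1

Call $v$ *bad* if some $[y,v]$ with $y\in D$ is not $\rho$-separated. By (A.5), a bad vertex is fixed by one of finitely many $\gamma\ne1$. Exposing the path of $\gamma$ edge by edge shows that $\Pr(v\gamma=v)=O(1/n)$. The expected number of bad vertices is therefore bounded, and Markov's inequality gives the mass bound.

The graph on $[n]$ has w.h.p. a spectral gap bounded away from zero (Friedman, 2008). It is then connected, and so is $\mathcal M_n$. Lipschitz functions on the graph also concentrate exponentially around their medians, with constants independent of $n$ (Alon and Milman, 1985). By (G2), this applies uniformly to the functions $w\mapsto d_{\mathcal M_n}([o,w],[o,v])$.

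Take $\rho$ from Theorem 1(1) with $k=1$ and error $1/10$. If $v$ is not bad, the median of this function is within a constant of $h^{-1}\log n$. For some $K_1$, with probability at least $1-\eta/2$, there are at most $K_1$ bad vertices. By connectedness, every vertex is then within $K_1$ steps of one that is not bad. So all the medians are within a constant, depending on $K_1$, of $h^{-1}\log n$.

Finally, every point $[z,w]$ with $z\in D$ is within $\operatorname{diam}D$ of $[o,w]$. This gives (2.4) on each fiber, and hence for $\mu$. ∎
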